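# The Exact Price of Few Labels in Entity Matching

Claude

*Autonomous unpublished manuscript*

Bellare et al. [2013] seek an active learner for entity matching that maximizes recall under a precision constraint while requesting few labels. Their bound and its successors treat the candidate pairs as an unstructured pool. In the worst case, these bounds call for about as many labels as there are records.

We show that logarithmically many labels suffice when records are linked to a reference table of independently drawn entities, and we determine exactly what those labels can achieve. Suppose that the best classifier with precision $\tau$, in a class of VC dimension $d$, has recall $r$. With $O(d\log n)$ labels among $n$ pairs, our algorithm attains precision $\tau$ and, up to any fixed tolerance, the recall $\rho<r$ given by

$$\rho+(1-\rho)\ln\frac{1-\rho}{1-r}=\frac r\tau ,$$

provided that $\tau\ge 2/3$ and $\rho\ge1/2$. The record distribution, the features and the noise are arbitrary. For tables of equal size, no algorithm with $o(\sqrt n/\log n)$ labels can guarantee more, even for linear classifiers in three dimensions. For 0-1 loss, the optimal approximation factor throughout this range of budgets is $1/\ln 2$.

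Additional Key Words and Phrases: entity matching, record linkage, active learning, class imbalance, lower bounds

## 1. INTRODUCTION

Entity matching decides which records describe the same object. In a common form of the task, each of $m$ query records must be linked to its entry in a reference table of $M$ distinct entities. At most one in $M$ of the $n=mM$ pairs is a match, so a classifier that rejects everything is almost always right. For this reason, Arasu et al. [2010] and Bellare et al. [2013] maximize recall subject to a lower bound on precision.

Bellare et al. reduce this problem to active learning under 0-1 loss. Their label bound is at least $\sqrt n$ times a disagreement coefficient. Later work gives much sharper bounds [Jain and Jamieson 2019; Hanneke 2025; Tao 2025], but one obstacle remains: the learner has to find some matches. In an arbitrary pool this takes $\Omega(M)$ labels, even when a perfect linear classifier exists (Sec. 5.3). That is the cost of searching the whole reference table by hand.

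The pairs, however, are not an arbitrary pool. Arrange them in a matrix, with one row per query record. If the reference records are independent draws from a population, then the number of false links in a row is approximately Poisson. False links therefore cannot be spread evenly, and they must leave some rows empty. Statisticians use this fact to estimate the error of a given linkage rule [Blakely and Salmond 2002; Dasylva and Goussanou 2022].

We use it to steer an active learner. Labels reveal which rows still lack their match. A classifier that covers *those* rows too evenly must contain new matches, so the learner labels there next. When no such classifier remains, the undiscovered matches imitate false links. We compute how many matches can hide in this way, and we show that no algorithm can find them without a nearly exhaustive search. Table I lists some values of the resulting recall $\rho_\tau(r)$. In the special case $r=\tau$, it equals $1-e(1-\tau)$.

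| | $r=0.90$ | $r=0.95$ | $r=0.99$ |
|---|---|---|---|
| $\tau=0.90$ | 0.728 | 0.816 | 0.914 |
| $\tau=0.99$ | 0.854 | 0.916 | 0.973 |

Table I: The best recall that few labels can guarantee, when the optimum at precision $\tau$ is $r$.

**Contributions and Outline:**

- We give an algorithm that meets the precision constraint exactly and approaches recall $\rho_\tau(r)$ with $O(d\log n)$ labels. A variant approximates the best 0-1 loss within a factor $1/\ln2\approx1.443$ (Theorem 3.6). The bound involves no disagreement coefficient, star number or noise condition.
- We prove that neither guarantee can be improved with $o(M/\log M)$ labels (Theorem 5.1). The best guarantee is thus constant over an exponentially wide range of budgets.
- We show that both ingredients are needed. Without independent reference records, or without labels, the guaranteed recall falls to zero (Sec. 5.3).

Sec. 2 sets up the problem and Sec. 3 presents the algorithms. Sec. 4 discusses earlier work, Sec. 5 proves the lower bounds, and Sec. 6 concludes.

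## 2. BACKGROUND

This section states the model, the two learning problems and the tools we need.

### 2.1. Notation

*Definition 2.1.* The reference records $b_1,\dots,b_M$ are drawn independently from an unknown distribution. An unknown map $\sigma:[m]\to[M]\cup\{\bot\}$ and unknown functions $\psi_1,\dots,\psi_m$ are fixed beforehand. Query record $i$ is $a_i=\psi_i(b_{\sigma(i)})$, or a fixed record if $\sigma(i)=\bot$. The *matches* are the pairs $(i,\sigma(i))$. No reference record has more than $\Delta$ matches.

The functions $\psi_i$ describe arbitrary corruption. Both they and $\sigma$ may be random, provided that they are independent of the reference table, since we can then condition on them.

The learner knows $\Delta$ and sees only the feature vectors $x(a_i,b_j)$, where $x$ is a fixed function of two records. It may ask whether any pair is a match, at the cost of one label. It is given a class $H$ of classifiers on feature vectors, with VC dimension $d\ge1$ and the usual measurability properties. The main example is the class of linear classifiers, which accept $x$ when $w\cdot x\ge0$.

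We view $(i,j)$ as the entry in row $i$ and column $j$, and we identify a classifier with the set of pairs it accepts. For a set $F$ of pairs, let $tp(F)$ and $fp(F)$ be its numbers of matches and non-matches, **divided by $m$**. Put

$$size(F)=tp(F)+fp(F),\qquad miss(F)=1-tp(F),\qquad err(F)=fp(F)+miss(F).$$

A row is *missed* by $F$ if $F$ contains no match in that row. The set $F$ is *sparse* if $size(F)\le2$. Sizes can be computed without labels.

When every query record has a match, $tp$ is the recall and $m\cdot err$ is the number of misclassified pairs. We use this terminology throughout. All statements about $tp$ and $err$ also hold when some records have no match.

**Problems.** Fix $\tau\in(0,1)$ and let $\kappa=(1-\tau)/\tau$. Call $F$ *feasible* if $tp(F)\ge\tau\cdot size(F)$, or equivalently $fp(F)\le\kappa\cdot tp(F)$.

PROBLEM 1 (RECALL). *Output a feasible set whose recall competes with $r^*=\max\{tp(h):h\in H\text{ feasible}\}$.*

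PROBLEM 2 (01-LOSS). *Output a set whose error competes with $\mathrm{OPT}=\min_{h\in H}err(h)$.*

The output need not belong to $H$, in either our upper or our lower bounds.

For $0<\eta\le\varphi$, let $\Psi(\varphi,\eta)=\varphi\ln(\varphi/\eta)-\varphi+\eta$. This function vanishes at $\varphi=\eta$ and is strictly increasing in $\varphi$. For $0<r<1$, define

$$\rho_\tau(r)=1-\max\{\varphi\in[1-r,1]:\ \Psi(\varphi,1-r)\le\kappa r\}.$$

The function $\rho_\tau$ is continuous. Where it is positive, it solves the equation in the abstract.

### 2.2. Probabilistic Tools

Besides the Chernoff and Hoeffding bounds, we use three standard facts.

1. By Sauer's lemma, $H$ induces at most $(N+1)^d$ subsets of any $N$ points.
2. The cell counts $X_1,\dots,X_k$ of a multinomial distribution are negatively associated. Hence Hoeffding's inequality holds for $\sum_t g_t(X_t)$ if the bounded functions $g_t$ are all nondecreasing or all nonincreasing [Dubhashi and Ranjan 1998].
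3. For $0\le\mu\le N$, we have $(1-\mu/N)^N\ge e^{-\mu}-\mu^2e^{-\mu}/N\ge e^{-\mu}-1/N$.

## 3. OUR LEARNING ALGORITHMS

Our approach has two stages. The GROWBLOCK algorithm learns a small set $R$ of candidate pairs that holds the matches that can be found. The TRIM algorithm then selects a feasible subset of $R$. Both rest on an inequality about empty rows, which we prove first.

Fix $\epsilon\in(0,1/10]$ and $\delta\in(0,1)$, and let

$$T=\lceil1/\epsilon\rceil,\qquad K=Td\ln n+\ln(1/\delta).$$

Throughout this section we assume that the tables are large enough:

$$\min(M,\ m/\Delta)\ge CK/\epsilon^{10},\tag{1}$$

where $C$ is a sufficiently large absolute constant. A *block* is a union of at most $T-1$ sparse members of $H$. The empty set is a block.

### 3.1. The Empty-Row Inequality

A Poisson variable $X$ with mean $\mu$ satisfies

$$\mathbb E X+e^\lambda\Pr[X=0]=\mu+e^{\lambda-\mu}\ge1+\lambda\qquad\text{for all }\lambda\ge 0.$$

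We want this inequality on average over the missed rows, for all classifiers at once. The difficulty is that the rows are dependent. For example, linking every row to a single column leaves no row empty and finds almost no matches.

Call a column a *hub* of $F$ if it contains more than $2\Delta/\epsilon$ pairs of $F$. Let $F^\circ$ be $F$ with its hub columns removed.

LEMMA 3.1. *If $F$ is sparse, then $tp(F^\circ)\ge tp(F)-\epsilon$.*

PROOF. There are at most $\epsilon m/\Delta$ hubs, and each holds at most $\Delta$ matches. □

LEMMA 3.2 (EMPTY ROWS). *With probability at least $1-\delta/2$ over the reference table, the following holds for every block $R$, every sparse $h\in H$ and both choices*

$$(F,G)=(h\setminus R,\ h\cup R)\qquad\text{and}\qquad(F,G)=(h\cap R,\ h\cap R).$$

*Let $f_0m$ be the number of pairs of $F$ in rows missed by $G$. Let $z_0m$ be the number of rows missed by $G$ that contain no pair of $F^\circ$. Then for all $\lambda\ge0$,*

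$$(1+\lambda)\,miss(G)\le f_0+e^\lambda(z_0+7\epsilon).\tag{2}$$

PROOF. We use an auxiliary sample, in the manner of Vapnik and Chervonenkis [1971]. Draw $k=\lceil C_1K/\epsilon^4\rceil$ rows $i_1,\dots,i_k$ independently and uniformly, where $C_1$ is a large constant and $C$ is large relative to $C_1$. Let $J$ be the set of columns that hold their matches.

Given $(F,G)$, let $N$ be the set of positions $t$ for which $i_t$ is missed by $G$. Let $X_t$ count the columns $j\notin J$ such that $(i_t,j)\in F$ and $(i_u,j)\notin F$ for all $u\ne t$. Define

$$y_\lambda(D,D')=e^{-\lambda}\big(\min(D,1/\epsilon)-1-\lambda\big)+\mathbf 1[D'=0].$$

This function takes values in $[-1,\,1/\epsilon+1]$. Let $E$ be the event that

$$\sum_{t\in N}y_\lambda(X_t,X_t)<-4\epsilon k$$

for some $\lambda\ge0$ and some $(F,G)$ of the stated forms. In the definition of $E$ we drop the requirement that the classifiers be sparse, so $E$ depends only on the sampled rows.

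*Step 1: $E$ is very unlikely.* Condition on the sampled indices and on the records $b_j$ with $j\in J$. This fixes the sampled query records. The other $M'=M-|J|\ge1/\epsilon$ reference records remain independent.

Generate these records by drawing a pool of $M^2$ independent records and then making $M'$ uniform choices from the pool, with replacement. With probability at least $1/2$, no pool index is repeated. Conditional on that event, the records have the correct distribution. It therefore suffices to bound the probability of $E$ for each fixed pool and double the bound.

For a fixed pool, only $k(M^2+k)\le n^2$ pairs of records matter. By Sauer's lemma there are at most $2n^{3Td}$ choices of $(F,G)$ on these pairs. Fix one. Then $N$ is fixed, and the $X_t$ are cell counts of a multinomial distribution with $M'$ trials.

Let $\mu=\mathbb EX_t$. If $\mu\le1+\lambda$, then

$$\mathbb E(X_t-1/\epsilon)_+\le\frac\epsilon4\,\mathbb EX_t^2\le\frac\epsilon4(1+\lambda)(2+\lambda)\le\epsilon e^\lambda .$$

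A binomial variable with $M'$ trials increases stochastically with its mean. Hence, for every $\mu$,

$$\mathbb E\min(X_t,1/\epsilon)\ge\min(\mu,1+\lambda)-\epsilon e^\lambda.$$

We also have $\Pr[X_t=0]\ge e^{-\mu}-\epsilon$. Since $\min(\mu,1+\lambda)+e^{\lambda-\mu}\ge1+\lambda$, it follows that $\mathbb E\,y_\lambda(X_t,X_t)\ge-2\epsilon$.

Consider the two sums $\sum_{t\in N}\min(X_t,1/\epsilon)$ and $\sum_{t\in N}\mathbf 1[X_t=0]$. By negative association, each falls more than $\epsilon k$ below its mean with probability at most $e^{-2\epsilon^4k}$. If neither does, then $\sum_{t\in N}y_\lambda(X_t,X_t)\ge-4\epsilon k$ for all $\lambda\geq 0$ at once. Thus

$$\Pr[E]\le8n^{3Td}e^{-2\epsilon^4k}.\tag{3}$$

*Step 2: a violation of (2) makes $E$ much more likely.* Fix a reference table and a triple $(F,G,\lambda)$ that violates (2). Write $\deg_F(i)$ for the number of pairs of $F$ in row $i$. Put

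$$Y(i)=y_\lambda\big(\deg_F(i),\deg_{F^\circ}(i)\big)$$

for the rows missed by $G$, and $Y(i)=0$ for the others. The violation implies that the average of $Y$ is less than $-7\epsilon$.

Call row $i$ *light* if $\deg_F(i)\le4/\epsilon^4$. As $F$ is sparse, at most a fraction $\epsilon^4/2$ of the rows are not light. Since $Y\ge-1$, its average over the light rows is less than $-6\epsilon$.

All $k$ sampled rows are light with probability at least $(1-\epsilon^4/2)^k\ge e^{-\epsilon^4k}$. Condition on this event. The sampled rows are then independent uniform light rows. By Hoeffding's inequality, $\sum_tY(i_t)<-5\epsilon k$ with probability at least $3/4$.

Call position $t$ *crowded* if there are a pair $(i_t,j)\in F^\circ$ and a position $u\ne t$ such that $(i_u,j)\in F$ or $\sigma(i_u)=j$. Given $i_t$, at most

$$(4/\epsilon^4)(2\Delta/\epsilon+\Delta)\le12\Delta/\epsilon^5$$

values of $i_u$ can cause this. So $t$ is crowded with probability at most $24k\Delta/(\epsilon^5m)$, which is at most $\epsilon/4$ by (1). By Markov's inequality, with probability at least $3/4$ at most $\epsilon k$ positions are crowded.

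We always have $X_t\le\deg_F(i_t)$. For $t\in N$, row $i_t$ has no match in $F$, because $F\subseteq G$. If $t$ is also not crowded, then $X_t$ counts every pair of $F^\circ$ in that row, so $X_t\ge\deg_{F^\circ}(i_t)$. Therefore, for $t\in N$,

$$y_\lambda(X_t,X_t)\le Y(i_t)+\mathbf 1[t\text{ is crowded}].$$

Summing over $N$ shows that $E$ has probability at least $\frac12e^{-\epsilon^4k}$, given any violating table.

Together with (3), this bounds the probability of a violating table by $16n^{3Td}e^{-\epsilon^4k}\le\delta/2$. □

### 3.2. The GROWBLOCK Algorithm

For a block $R$ and a sparse $h$, let $z(R,h)$ be the fraction of all rows that are missed by $R$ and contain no pair of $(h\setminus R)^\circ$. If $h$ adds no matches to $R$, then Lemma 3.2 forces $z(R,h)$ to be large. The algorithm looks for a classifier for which it is too small.

For later use, let $\mathrm{trim}_t(F)$, for $0\le t\le m$, be obtained from $F^\circ$ by emptying each of the rows $1,\dots,t$ that holds two or more pairs.

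**Sampling.** Draw $s=\lceil C_2K/\epsilon^2\rceil$ rows independently and uniformly, for a large constant $C_2$. A row is *usable* for $R$ if it holds at most $W=2T/\epsilon$ pairs of $R$. We label all pairs of $R$ in the usable sampled rows.

Each of the quantities

$$miss(R),\qquad z(R,h),\qquad tp(h\cap R),\qquad tp(\mathrm{trim}_t(h\cap R))\tag{4}$$

is the frequency of a property of rows. That property is determined by the features and by the labels of the row's pairs in $R$. We estimate its frequency by the fraction of sampled rows that are usable and have the property. Estimates are marked with a hat.

LEMMA 3.3. *For any tables, the following holds with probability at least $1-\delta/2$. For all blocks $R$, sparse $h$ and $t$, the estimates of (4) are within $2\epsilon$ of their true values. Moreover, the sum of $\min(\deg_R(i),W)$ over the sampled rows is at most $4Ts$.*

PROOF. A block has size at most $2T$, so at most a fraction $\epsilon$ of the rows are unusable. Each estimate therefore has bias at most $\epsilon$. It deviates from its mean by more than $\epsilon$ with probability at most $2e^{-2\epsilon^2s}$.

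The variables $\min(\deg_R(i),W)/W$ lie in $[0,1]$ and have mean at most $\epsilon$. Their sum exceeds $2\epsilon s$ with probability at most $e^{-\epsilon s/3}$. A union bound over the $n^{O(Td)}$ choices of $R$, $h$ and $t$ finishes the proof. □

> **ALGORITHM 1:** GROWBLOCK
>
> **Input:** The feature vectors, $H$, $\Delta$, $\epsilon$, $\delta$
> **Output:** A block $R$
>
> 1. Draw the $s$ rows and set $R=\emptyset$.
> 2. Look for a sparse $h\in H$ and $\lambda\ge0$ with
> $$size(h\setminus R)+e^\lambda\big(\hat z(R,h)+12\epsilon\big)\le(1+\lambda)\,\widehat{miss}(R).$$
> 3. If there are none, **return** $R$.
> 4. Otherwise set $R=R\cup h$, label the pairs of $R$ in the usable sampled rows, and go to step 2.

For the rest of this section, assume that the events of Lemmas 3.2 and 3.3 hold. The next theorem bounds the loss from restricting any classifier to $R$.

THEOREM 3.4. *GROWBLOCK requests $O(K/\epsilon^3)$ labels and returns a block $R$ such that, for every sparse $h\in H$ and every $\lambda\ge0$,*

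$$fp(h\cap R)+\lambda\cdot miss(h\cap R)\le fp(h)+(e^\lambda-1)\,miss(h)+17\epsilon e^\lambda.\tag{5}$$

If we ignore $\epsilon$ and optimize over $\lambda$, inequality (5) reads

$$\Psi\big(miss(h\cap R),\,miss(h)\big)\le fp(h)-fp(h\cap R).$$

So the restriction can lose matches only if it also loses a corresponding number of false links.

PROOF. For a block $R$ and a sparse $h$, write

$$g=h\setminus R,\qquad u=miss(R),\qquad v=miss(R\cup h),\qquad z=z(R,h).$$

Then $size(g)=fp(g)+u-v$. We have

$$(1+\lambda)v\le fp(g)+e^\lambda(z+7\epsilon)\qquad\text{and}\qquad z\le v+\epsilon.\tag{6}$$

The first inequality follows from Lemma 3.2, since $f_0\le fp(g)$ and $z_0\le z$. For the second, a row counted by $z$ is either missed by $R\cup h$ or has its match in $g\setminus g^\circ$. Lemma 3.1 bounds the rows of the second kind.

*Progress.* Suppose that $(h,\lambda)$ passes the test in step 2. By Lemma 3.3 and $1+\lambda\le e^\lambda$,

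$$fp(g)+u-v+e^\lambda(z+8\epsilon)\le(1+\lambda)u.$$

Combining this with (6) gives $\lambda(u-v)\ge\epsilon e^\lambda$. Hence $\lambda>0$ and $u-v\ge e\epsilon$. There are therefore at most $1/(e\epsilon)\le T-1$ additions, and $R$ remains a block throughout.

The blocks are nested. A sampled row $i$ thus receives at most $\min(\deg_R(i),W)$ labels, where $R$ is the final block. The total is at most $4Ts=O(K/\epsilon^3)$.

*Termination.* At the end, every $(h,\lambda)$ fails the test. Since $\hat z\le v+3\epsilon$,

$$(1+\lambda)(u-2\epsilon)<fp(g)+u-v+e^\lambda(v+15\epsilon).$$

It follows that

$$\lambda u\le fp(g)+(e^\lambda-1)v+17\epsilon e^\lambda.$$

As $v\le miss(h)$, we also have $\lambda(miss(h)-v)\le(e^\lambda-1)(miss(h)-v)$. Add the last two inequalities. Substituting $miss(h\cap R)=miss(h)+u-v$ and $fp(g)=fp(h)-fp(h\cap R)$ gives (5). □

### 3.3. The TRIM Algorithm

Restricting a feasible classifier to $R$ may make it infeasible. In addition, a sample cannot certify a precision that equals $\tau$ exactly. We handle both problems by emptying rows that hold several links. A second use of Lemma 3.2 will show that there are enough such rows.

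> **ALGORITHM 2:** TRIM
>
> **Input:** The block $R$, its labeled sample, $\tau$
> **Output:** A feasible set of pairs
>
> 1. Form the candidates $\mathrm{trim}_t(h\cap R)$ for all sparse $h\in H$ and $0\le t\le m$.
> 2. Accept a candidate $F$ if $\widehat{tp}(F)-2\epsilon\ge\tau\cdot size(F)$.
> 3. **Return** the accepted candidate with the largest $\widehat{tp}$, or $\emptyset$ if none is accepted.

THEOREM 3.5. *The output of TRIM is feasible. Suppose further that $\tau\ge2/3$, $\epsilon\le\kappa^3/1000$, $0<r\le r^*-17\epsilon$ and $\rho_\tau(r)\ge1/2$. Then the output has recall at least $\rho_\tau(r)-36\epsilon/\kappa$.*

PROOF. Feasibility follows from Lemma 3.3.

For the recall, note that $\kappa\le1/2$. Define $slack(F)=\kappa\cdot tp(F)-fp(F)$. Since $tp(F)-\tau\cdot size(F)=\tau\cdot slack(F)$, every candidate with slack at least $6\epsilon$ is accepted. We will find such a candidate with high recall.

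Let $h^*$ attain $r^*$. It is sparse, because its size is at most $1/\tau$. Write

$$F=h^*\cap R,\qquad u=miss(F),\qquad F_t=\mathrm{trim}_t(F),$$

$$\eta=1-r,\qquad B(\lambda)=\kappa+(e^\lambda-1-\kappa)\eta.$$

We have $fp(h^*)\le\kappa(1-miss(h^*))$ and $miss(h^*)+17\epsilon\le\eta$. So (5) gives

$$fp(F)+\lambda u\le B(\lambda)+26\epsilon\qquad(\lambda\ge\kappa).\tag{7}$$

Removing hubs increases $miss$ by at most $\epsilon$. Emptying a row with two or more pairs removes at least one non-match and at most one match. Hence, for every $t$,

$$fp(F_t)+\lambda\cdot miss(F_t)\le B(\lambda)+27\epsilon\qquad(\kappa\le\lambda\le1).\tag{8}$$

Let $\varphi=1-\rho_\tau(r)\le1/2$ and $\lambda^*=\ln(\varphi/\eta)$. Then $\Psi(\varphi,\eta)=\kappa(1-\eta)$, which rearranges to $B(\lambda^*)=\lambda^*\varphi$. Since $B(\lambda^*)\ge\kappa(1-\eta)\ge\kappa/2$, we obtain $\lambda^*\ge\kappa$. Applying (7) at $\lambda^*$ yields

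$$u\le\varphi+26\epsilon/\kappa.\tag{9}$$

*Step 1: full trimming gives enough slack.* Take $f_0$ and $z_0$ from Lemma 3.2 with $G=F$, and let $f_1=fp(F)-f_0$. A match of $F^\circ$ is trimmed only if its row also holds a non-match. So

$$tp(F_m)\ge1-u-\epsilon-f_1.$$

Each row holds at most one pair of $F_m$. If that pair is a non-match, then either the row is missed by $F$ and is nonempty in $F^\circ$, or its match was removed with the hubs. So

$$fp(F_m)\le u-z_0+\epsilon.$$

Lemma 3.2 at $\lambda=\kappa$ gives $z_0\ge e^{-\kappa}((1+\kappa)u-f_0)-7\epsilon$. Put $a=1-(1+\kappa)e^{-\kappa}$. Using $\kappa\le e^{-\kappa}$, and then (7) at $\lambda=\kappa$, we get

$$\begin{aligned}slack(F_m)&\ge\kappa(1-u)-au-e^{-\kappa}fp(F)-9\epsilon\\&\ge\kappa(1-e^{-\kappa})(1-u)-a(u+\eta)-35\epsilon\\&\ge a(2-3u-\eta)-35\epsilon.\end{aligned}$$

The last line uses $\kappa(e^\kappa-1)\ge2(e^\kappa-1-\kappa)$, which follows by comparing power series.

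Now $a\ge e^{-\kappa}\kappa^2/2\ge\kappa^2/4$ and $\eta=\varphi e^{-\lambda^*}\le e^{-\kappa}/2$. By (9),

$$2-3u-\eta\ge\frac{1-e^{-\kappa}}2-\frac{78\epsilon}\kappa\ge\frac\kappa4.$$

Therefore $slack(F_m)\ge\kappa^3/16-35\epsilon\ge6\epsilon$.

*Step 2: minimal trimming keeps enough recall.* Let $t$ be the least index with $slack(F_t)\ge6\epsilon$. We claim that $miss(F_t)\le\varphi+34\epsilon/\kappa$.

If $t=0$, the claim follows from (9) and Lemma 3.1. If $\lambda^*\le1$, it follows from (8) at $\lambda^*$.

In the remaining case, $t\ge1$ and $\varphi>e\eta$. Let $u'=miss(F_{t-1})$. By the choice of $t$, we have $fp(F_{t-1})>\kappa(1-u')-6\epsilon$. Applying (8) to $F_{t-1}$ at $\lambda=1$ gives

$$(1-\kappa)u'\le(e-1-\kappa)\eta+33\epsilon.$$

As $\kappa\le1/2$, we have $e-1-\kappa\le e(1-\kappa)$. Hence $u'\le e\eta+66\epsilon$. Trimming one more row adds at most $1/m\le\epsilon$, which proves the claim.

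The candidate $F_t$ is accepted. By Lemma 3.3, the output has recall at least $tp(F_t)-4\epsilon\ge\rho_\tau(r)-36\epsilon/\kappa$. □

### 3.4. Overall Approach

We run GROWBLOCK once. It does not depend on $\tau$, and the later selection requests no labels. One sample therefore serves every precision threshold, as well as 0-1 loss.

THEOREM 3.6 (OVERALL GUARANTEE). *Assume (1). With probability at least $1-\delta$, the learner requests*

$$O\!\left(\frac{d\log n}{\epsilon^4}+\frac{\log(1/\delta)}{\epsilon^3}\right)$$

*labels and achieves both of the following.*

*(a) For every $\tau\in[2/3,1)$ with $\epsilon\le\kappa^3/1000$, it outputs a feasible set. This set has recall at least $\rho_\tau(r)-36\epsilon/\kappa$ whenever $r^*\ge r+17\epsilon$ and $\rho_\tau(r)\ge1/2$.*

*(b) It outputs a set $F$ with $err(F)\le\mathrm{OPT}/\ln2+58\epsilon$.*

PROOF. The events of Lemmas 3.2 and 3.3 hold together with probability at least $1-\delta$. Theorems 3.4 and 3.5 then give the label bound and part (a).

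For (b), note that $err(F)=1+size(F)-2\,tp(F)$. We can therefore estimate the error of $h\cap R$ within $4\epsilon$ for every sparse $h$. Among these sets and $\emptyset$, output the one with the least estimated error.

If $\mathrm{OPT}>1$, it suffices to compare with $\emptyset$. Otherwise an optimal $h$ is sparse, and (5) at $\lambda=\ln2$ gives

$$\ln2\cdot err(h\cap R)\le\mathrm{OPT}+34\epsilon.$$

The selection adds at most $8\epsilon$ to the error. □

**On Efficiency:** The algorithms run in time polynomial in $n$ and in the time needed to list the sets induced by $H$. For linear classifiers in $\mathbb R^d$ this is $n^{O(d)}$. Unlike the method of Bellare et al., ours is not a reduction to a 0-1 loss black-box. We have not optimized the powers of $1/\epsilon$, and condition (1) is far from practical table sizes.

## 4. RELATED WORK

Three lines of research bear on our results.

**Active learning for entity matching.** Arasu et al. [2010] study the RECALL problem under a monotonicity assumption. Bellare et al. [2013] remove that assumption by searching the convex hull of the classifiers, with the learner of Beygelzimer et al. [2010] as a black-box. Tao [2025] finds a monotone classifier with error at most $(1+\epsilon)\mathrm{OPT}$ using $O(w\epsilon^{-2}\log^2n)$ labels. Here $w$ is the dominance width of the pool, which can be as large as $n$.

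**Active learning for general classification.** Jain and Jamieson [2019] maximize true positives under a false-discovery constraint, with bounds that depend on the gaps of the instance. For 0-1 loss with best error rate $\nu$ and excess error $\xi$, Hanneke [2025] uses $O(d\nu^2/\xi^2)+\tilde O(d\min\{\mathfrak s,1/\xi\})$ labels at constant confidence, where $\mathfrak s$ is the star number. Our normalization corresponds to $\xi=\epsilon/M$. The star number of linear classifiers is infinite, so the second term is of order $dM/\epsilon$.

These methods approach the optimum, at a cost that can be linear in $M$. Our results identify what remains achievable at logarithmic cost. Hanneke's algorithm also sets aside a growing region for separate sampling, and GROWBLOCK borrows that outline. Its test for enlarging the region is different.

**Linkage without training data.** Independently drawn entities are the standard assumption in the broken-sample problem [DeGroot et al. 1971; Jiao et al. 2025]. Blakely and Salmond [2002] model the number of links from a record as a Bernoulli variable plus a binomial variable. Dasylva and Goussanou [2022] and Dasylva et al. [2024] extend this model to Bernoulli–Poisson mixtures, and estimate the errors of given rules under regularity conditions. Their observation is the starting point of Lemma 3.2. That lemma needs no such conditions and holds uniformly over classifiers and over the rows that a block misses.

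Nikolov et al. [2012] tune linkage rules by rewarding nearly one-to-one outputs. Auto-FuzzyJoin [Li et al. 2021] maximizes recall against a reference table, using a geometric estimate of precision. Proposition 5.3 shows that no label-free method can give the guarantee of Theorem 3.6(a).

## 5. LOWER BOUNDS

We first build instances in which matches imitate false links exactly (Sec. 5.1). We then show that Theorem 3.6 is optimal (Sec. 5.2), and that it needs both independence and labels (Sec. 5.3). Throughout, $m\to\infty$ and $m\le M\le m^3$.

### 5.1. Setup

Let $\theta$ be a hidden point of the circle $\mathbb R/\mathbb Z$. Given $\theta$, the rows are independent and are of two kinds.

- In an *easy* row, the match is in a uniformly random column and has feature vector $(0,0,0)$. All other pairs have feature vector $(0,0,1)$.
- In a *hard* row $i$, the pairs receive independent uniform points $U_{ij}$ of the circle. Their feature vectors are $(\cos2\pi U_{ij},\,\sin2\pi U_{ij},\,1)$. The match is the pair whose point comes first after $\theta$.

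The distribution of the features does not depend on $\theta$. The matched columns are independent and uniform. With probability $1-o(1)$ we may therefore take $\Delta\le\ln m$, and even $\Delta=1$ when $M=m^3$.

**Realization.** These instances fit Definition 2.1. In a hard row, condition on the matched column and on its point. The remaining points are then independent and uniform outside the arc from $\theta$ to that point. So a row of either kind is described by a matched column, a feature vector for the match, and a distribution from which the other feature vectors are drawn independently.

Let the reference records be uniform on $[M^3]$. For each row $i$, draw its description in advance, along with an array of $M^3$ independent non-match feature vectors. Let $\psi_i(b)$ be this array with entry $b$ replaced by the feature vector of the match. Let $x(a,b)$ be entry $b$ of the array $a$.

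The reference records are distinct with probability $1-o(1)$. Conditional on this event, the features and matches have exactly the distribution described above.

### 5.2. Optimality

THEOREM 5.1. *Fix $\tau,r\in(0,1)$ and $\alpha>0$, and let $H$ be the linear classifiers in $\mathbb R^3$. For each statement below there is a random instance on which, for every algorithm that requests $o(M/\log M)$ labels, the statement holds with probability $1-o(1)$.*

*(a) We have $r^*\ge r$, but the output is infeasible or has recall at most $\rho_\tau(r)+\alpha$.*

*(b) We have $\mathrm{OPT}\le\ln2+\alpha$, but the output has error at least $1$.*

PROOF. Fix $0<\eta<\varphi\le1$ and put $\lambda=\ln(\varphi/\eta)$. Make $\lceil\varphi m\rceil$ rows hard and the rest easy, and choose $\theta$ uniformly.

*A good classifier exists.* Let $p=\lambda/M$, and let $h_\theta$ have weight vector

$$\big(\cos2\pi(\theta+p/2),\ \sin2\pi(\theta+p/2),\ -\cos\pi p\big).$$

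In an easy row it accepts exactly the match. In a hard row it accepts the pairs with $U_{ij}\in[\theta,\theta+p]$. Their expected number is $\lambda$, and they include the match unless there are none. By Chebyshev's inequality, in probability,

$$miss(h_\theta)\to\varphi e^{-\lambda}=\eta,\qquad fp(h_\theta)\to\varphi(\lambda-1+e^{-\lambda})=\Psi(\varphi,\eta).\tag{10}$$

*The algorithm cannot find its matches.* A hard pair $(i,j)$ is a match exactly when $\theta$ lies in the gap that precedes $U_{ij}$ among the points of row $i$. Let $g=2\ln n/(M-1)$. A given gap exceeds $g$ with probability $(1-g)^{M-1}\le n^{-2}$. So with probability $1-o(1)$, no gap does.

Condition on such features and on the algorithm's random bits. The point $\theta$ is still uniform, so each hard pair is a match with probability at most $g$.

Run the algorithm, answering queries on easy rows correctly and all queries on hard rows with "non-match". This run makes at most $Q=o(M/\log M)$ queries and produces a set $F$. Neither the queries nor $F$ depend on $\theta$. The true run is identical with probability at least $1-Qg=1-o(1)$.

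By Markov's inequality, with probability at least $1-\sqrt g$, at most a fraction $\sqrt g$ of the hard pairs in $F$ are matches. In that case, for large $m$,

$$tp(F)\le1-\varphi+\sqrt g\cdot size(F)\qquad\text{and}\qquad err(F)\ge\varphi.\tag{11}$$

The second bound holds because, in the hard rows, $F$ contains at least as many non-matches as matches.

*Choice of parameters.* For (a), choose $\varphi$ with $1-r<\varphi<1-\rho_\tau(r)$ and $1-\varphi<\rho_\tau(r)+\alpha$. Then $\Psi(\varphi,1-r)<\kappa r$. By continuity, some $\eta<1-r$ satisfies $\Psi(\varphi,\eta)<\kappa(1-\eta)$. By (10), with probability $1-o(1)$ the classifier $h_\theta$ is feasible and has recall at least $r$. A feasible output has size at most $1/\tau$, so (11) proves (a).

For (b), take $\varphi=1$ and $\eta=1/2$. Then $err(h_\theta)\to\ln2$ by (10), whereas $err(F)\ge1$ by (11). □

The range of budgets in Theorem 5.1 is nearly the largest possible. Labeling $O(d\log n/\epsilon^2)$ random rows in full costs $O(Md\log n/\epsilon^2)$ labels and estimates the recall of every classifier within $\epsilon$.

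### 5.3. Additional Lower Bounds

**Without independence.** A one-to-one matching is not enough by itself.

PROPOSITION 5.2. *Suppose that the feature matrix may be arbitrary. There is a random one-to-one instance with a perfect linear classifier in $\mathbb R^3$ on which every algorithm with $o(M)$ labels is, with probability $1-o(1)$, infeasible or of recall $o(1)$.*

PROOF. Let $m=M$. Use the circle features of Sec. 5.1 with $U_{ij}=(j-i)/M$. Let $\sigma(i)=i+c\pmod M$ for a uniform hidden $c$. A short arc accepts exactly the matches, and each pair is a match with probability $1/M$. The argument for (11) applies with $g=1/M$ and $\varphi=1$. □

**Without labels.** Unlabeled data are not enough either.

PROPOSITION 5.3. *Let $\tau=0.9$. Consider an algorithm that requests no labels and is feasible with probability at least $1-\delta$ on every instance. There is a random instance on which, with probability at least $1-\delta-o(1)$, we have $r^*\ge0.905$ and the algorithm has recall $o(1)$.*

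On this instance, Theorem 3.6 with small $\epsilon$ guarantees recall above $0.72$.

PROOF. Make each row hard with probability $1/4$, independently, and use a single feature with values $\pm1$. In an easy row, only the match has feature $+1$. In a hard row, a pair has feature $+1$ exactly when $U_{ij}\in[0,1/M]$. Compare $\theta=0$ with $\theta=1/2$. The features, and hence the output $F$, have the same distribution in both cases.

For $\theta=0$, the classifier that accepts $+1$ has size tending to $1$. Its recall tends to $1-1/(4e)>0.908$. So $r^*\ge0.905$ with probability $1-o(1)$.

For $\theta=1/2$, the match of a hard row has feature $+1$ with probability at most $2^{-M}$. Condition on the features. A pair that is the only $+1$ in its row is a match with probability $3e/(3e+1)+o(1)<0.895$. With probability $1-o(1)$, every other pair shares its feature with another pair in its row. By symmetry, such a pair is a match with probability at most $1/2$.

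The rows are independent given the features. By Hoeffding's inequality, with probability $1-o(1)$,

$$tp(F)\le0.895\cdot size(F)+m^{-1/3}.$$

Feasibility then forces $size(F)\le200\,m^{-1/3}$. This bound therefore holds with probability at least $1-\delta-o(1)$ when $\theta=1/2$, and so also when $\theta=0$. □

## 6. CONCLUSION

For linkage to a reference table of independent entities, we determined the best guarantees available to an active learner that cannot afford to search the table. They are recall $\rho_\tau(r)$ under a precision constraint and a factor $1/\ln2$ under 0-1 loss. Logarithmically many labels attain both, and $o(M/\log M)$ labels improve neither.

The recall formula is proved exact for $\tau\ge2/3$ and $\rho_\tau(r)\ge1/2$. Outside that range, Theorems 3.4 and 5.1 still hold, but the exact value is open. We also leave open the best dependence on $\epsilon$, and the deduplication of a single table, where a record can have many matches.
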